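# Sharp Exponential Sensitivity of Multiple Wasserstein Gradient Flows in Multi-target Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiple Wasserstein Gradient Descent (MWGraD) flow drives a distribution to a compromise between several targets. Existing analyses measure how fast it approaches the Pareto set. We ask whether the compromise it selects can be reproduced, for instance by a discretization or an accelerated method. For smooth strongly log-concave targets $\pi_k\propto e^{-nf_k}$, we show that the perturbation size needed to change the selection is, in the worst case, $e^{-\Theta(n)}$. On the one hand, the flow is unique, and perturbations smaller than $e^{-Cn}$ barely move its limit, for any number of targets and without a nondegeneracy assumption. On the other hand, for two nearly Gaussian targets in the plane, shifting a Gaussian initialization by $e^{-cn}$ moves the limit from one end of the Pareto set to the other. Consequently, approximating the selected distribution to a small constant accuracy takes $e^{\Theta(n)}$ oracle queries, whereas approximating some Pareto optimal distribution takes $\mathcal O(1)$.

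## 1. Introduction

We consider sampling from several distributions at once. Given targets $\pi_k\propto e^{-nf_k}$ on $\mathbb R^d$, for $k\in[K]=\{1,\dots,K\}$, the task is to solve, in the Pareto sense,

$$
\min_{\rho\in\mathcal P_2(\mathbb R^d)}\big(F_1(\rho),\dots,F_K(\rho)\big),\qquad F_k(\rho)=\tfrac1n\,\mathrm{KL}(\rho\|\pi_k).\tag{1}
$$

The inverse temperature $n$ plays the role of the sample size in Bayesian inference. Problem (1) arises in multi-task learning (Phan et al., 2022). The MWGraD algorithm of Nguyen et al. (2025) solves it by following the shortest convex combination of the Wasserstein gradients. Nguyen et al. (2026) introduced its continuous-time limit, the *MWGraD flow*, together with a momentum variant, A-MWGraD. They left well-posedness beyond the Gaussian family open. More recently, Nguyen (2026) obtained accelerated discrete-time rates for proximal methods.

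These rates concern a merit function that vanishes on the whole Pareto set, so they do not say which trade-off is returned. Little is known about this even in Euclidean space. There, the minimum-norm direction is only $1/2$-Hölder continuous (Svaiter, 2018), and the standard uniqueness results require linearly independent gradients, or distinct gradients when $K=2$ (Attouch et al., 2015; Attouch & Garrigos, 2015). Ye & Liu (2022) observe informally that the limit of multiple gradient descent depends on the initialization in a complicated way. We know of no quantitative result on this dependence for the MWGraD flow.

This leads to the following question: *How sensitive is the trade-off selected by the MWGraD flow, and can a fast method reach the same one?* We answer it up to constants in the exponent. Our contributions are as follows.

1. In Theorem 3.1, we prove that the flow is unique and that **its limit is stable under perturbations of size $e^{-Cn}$**. The constant does not depend on $K$, and the gradients may be linearly dependent.
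2. In Theorem 3.2, we show that this scale is sharp. For two planar targets with condition number arbitrarily close to one, **a shift of size $e^{-cn}$ changes the limit from $\pi_1$ to essentially $\pi_2$**. This happens although the flow converges at a rate independent of $n$.
3. In Theorem 3.3, we show that **the query complexity of approximating the limit is $e^{\Theta(n)}$**, for deterministic and randomized algorithms alike. Exponentially many independent particles are also necessary. No method of subexponential cost, accelerated or not, can therefore always preserve the choice made by the flow.

## 2. Preliminaries

We first fix the class of targets, and then recall the MWGraD flow for KL objectives.

### 2.1. Targets and the Pareto Set

**Definition 2.1** (Instance). For $L>1$, let $\mathcal F_L$ be the set of $f\in C^\infty(\mathbb R^d)$ satisfying

$$
L^{-1}I\preceq\nabla^2f\preceq LI,\qquad |\nabla f(0)|\le L,\qquad \|\nabla^3f\|_\infty,\ \|\nabla^4f\|_\infty\le L .
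$$

An *instance* consists of $n\ge1$ and $f_0,f_1,\dots,f_K\in\mathcal F_L$. Its initial distribution is $\rho_0\propto e^{-nf_0}$ and its targets are $\pi_k\propto e^{-nf_k}$, for $k\in[K]$.

Let $\mathcal W$ be the probability simplex in $\mathbb R^K$. For $\mathbf w\in\mathcal W$, put $f_{\mathbf w}=\sum_{k\in[K]}w_kf_k\in\mathcal F_L$ and $\pi_{\mathbf w}\propto e^{-nf_{\mathbf w}}$. The weakly Pareto optimal distributions are exactly the $\pi_{\mathbf w}$, and the merit function of Nguyen et al. (2026) equals

$$
\mathcal M(\rho)=\tfrac1n\min_{\mathbf w\in\mathcal W}\mathrm{KL}(\rho\|\pi_{\mathbf w});
$$

see Nguyen (2026, Section 3). We write $\mathcal W_2$ for the Wasserstein-2 distance and $\langle x\rangle=(1+|x|^2)^{1/2}$.

If $f\in\mathcal F_L$ has minimizer $x_*$ and $\pi\propto e^{-nf}$, then $|x_*|\le L^2$. Integration by parts gives $n\int(x-x_*)\cdot\nabla f\,d\pi=d$, and hence

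$$
\int|x-x_*|^2\,d\pi\le dL/n.\tag{2}
$$

### 2.2. The MWGraD Flow for KL Objectives

For problem (1), the MWGraD flow reads

$$
\dot\rho_t+\nabla\cdot(\rho_t\mathbf v_t)=0,\qquad \mathbf v_t=-\nabla f_{\mathbf w_t}-\tfrac1n\nabla\log\rho_t,\tag{3}
$$

where $\mathbf w_t$ minimizes $\int|\nabla f_{\mathbf w}+\frac1n\nabla\log\rho_t|^2d\rho_t$ over $\mathcal W$. The factor $1/n$ in (1) only sets the unit of time. As in score matching (Hyvärinen, 2005), integration by parts gives the equivalent rule

$$
\mathbf w_t\in\operatorname*{arg\,min}_{\mathbf w\in\mathcal W}\int\Big(\tfrac12|\nabla f_{\mathbf w}|^2-\tfrac1n\Delta f_{\mathbf w}\Big)d\rho_t.\tag{4}
$$

By a *solution* we mean the family of laws $\rho_t$ of a diffusion

$$
dX_t=-\nabla f_{\mathbf w_t}(X_t)\,dt+\sqrt{2/n}\,dB_t,\qquad X_0\sim\rho_0,
$$

whose weights are deterministic, measurable, and satisfy (4) for every $t$. Optimality of $\mathbf w_t$ means that

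$$
\int(\nabla f_{\mathbf w_t}-\nabla f_{\mathbf u})\cdot\mathbf v_t\,d\rho_t\ge0\qquad\text{for all }\mathbf u\in\mathcal W.\tag{5}
$$

**Lemma 2.2.** *Every instance has a solution. Every solution converges to some $\rho_\infty\in\{\pi_{\mathbf w}:\mathbf w\in\mathcal W\}$, and $\mathcal W_2(\rho_t,\rho_\infty)\le Ce^{-t/L}$ with $C=C(d,L)$.*

The proof adapts standard arguments (Bakry & Émery, 1985; Otto & Villani, 2000) and is given in Appendix A. We call $\rho_\infty$ the *selected distribution*.

While all weights are positive, (5) holds with equality, so the moments $\int(f_k-f_l)\,d\rho_t$ are conserved. The flow is then a moment-constrained Fokker–Planck equation of the kind studied by Eberle et al. (2017). If the weights stay positive forever, $\rho_\infty$ is determined by moment matching. The instability below comes from weights that can reach the boundary of $\mathcal W$.

## 3. Sensitivity of the Selected Distribution

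In this section, we bound the sensitivity of $\rho_\infty$ from above and from below, and then derive the cost of computing it.

### 3.1. Stability of the MWGraD Flow

For $r\ge1$, call two instances with the same $n$ and $K$ *$r$-close* if

$$
|\nabla f_k(x)-\nabla f'_k(x)|\le e^{-r^2n}\qquad\text{for all }|x|\le r\text{ and }k=0,1,\dots,K .
$$

**Theorem 3.1** (Stability). *For every $T>0$ there are $C,c>0$, depending only on $d,L,T$, such that the solutions of any two $r$-close instances satisfy*

$$
\sup_{t\le T}\mathcal W_2(\rho_t,\rho'_t)\le e^{(C-cr^2)n}.\tag{6}
$$

*In particular, the solution $(\rho_t)$ is unique. Moreover, for every $\varepsilon>0$ there is $r=r(d,L,\varepsilon)$ such that any two $r$-close instances satisfy $\mathcal W_2(\rho_\infty,\rho'_\infty)\le\varepsilon$.*

*Sketch of Proof.* (See Appendix B for details.) The weights may be arbitrarily ill-conditioned functions of $\rho$, so we never compare them. Instead, we differentiate the symmetrized KL divergence $\mathcal J=\int(\rho-\rho')\log(\rho/\rho')$. By (5), the term containing $\mathbf w_t-\mathbf w'_t$ has a favorable sign. Pointwise bounds on the densities control the remaining terms. For a normalized version $u$ of $\mathcal J$, this gives $\dot u\le Cu\log(1/u)$, which preserves exponential smallness over bounded times. Lemma 2.2 handles large times.

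Cancelling a multiplier by monotonicity is an idea from uniqueness proofs for rate-independent systems (Mielke & Theil, 2004). The logarithmic Grönwall argument goes back to Yudovich (1963).

### 3.2. Instability for Two Nearly Gaussian Targets

**Theorem 3.2** (Instability). *Let $d=K=2$ and $L>1$. There are $\alpha,c,n_0>0$, depending only on $L$, such that for every $n\ge n_0$ there is a function $g$ with the following properties. The data*

$$
f_1(x)=\tfrac12|x|^2,\qquad f_2=f_1-g,\qquad \rho_0=\mathcal N\big((1,\delta),\,I/n\big)
$$

*form an instance for all $\delta\in[0,\alpha]$, the minimizer of $f_2$ is $(0,\alpha)$, and:*

*(a) If $\delta=0$, then $\rho_\infty=\pi_1$.*

*(b) If $e^{-cn}\le\delta\le\alpha$, then $\mathcal W_2(\rho_\infty,\pi_2)\le e^{-cn}$.*

*(c) There are at least $e^{cn}$ smooth functions $b$, with pairwise disjoint supports and $\|b\|_{C^4}\le e^{-cn}$, for which the following holds. Taking $\delta=0$ and replacing $f_2$ by $f_2-b$ gives an instance whose limit is within $\mathcal W_2$-distance $e^{-cn}$ of its second target. The minimizer of $f_2-b$ is still $(0,\alpha)$.*

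**Remarks.**

- By (2), $\mathcal W_2(\pi_1,\pi_2)=\alpha+\mathcal O(n^{-1/2})$, while each target has width $\mathcal O(n^{-1/2})$. The two outcomes are therefore asymptotically mutually singular.
- By Theorem 3.1, $\rho_\infty$ is continuous in $\delta$. As $\delta$ crosses $[0,e^{-cn}]$, the limit sweeps the Pareto arc from $\pi_1$ to within $e^{-cn}$ of $\pi_2$.
- After a translation and a dilation by $\sqrt n$, the initialization in (a) is the standard Gaussian, and the targets have unit width and lie at distance about $\sqrt n$. In these terms, the exponent $n$ has the order of the initial gap $\min_{\mathbf w}\mathrm{KL}(\rho_0\|\pi_{\mathbf w})$.

*Sketch of Proof.* (See Appendix C for details.) Write $x=(y,z)$. Near the path of the flow, we take $g=a(y)z$, where $a>0$ alternates between high and low plateaus. The coordinate $y\approx e^{-t}$ acts as a clock. The minimum-norm rule prevents $\int g\,d\rho_t$ from decreasing unless the weight of $f_2$ equals one.

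When $a$ drops, the flow must therefore either increase the mean of $z$ or put full weight on $f_2$, which also increases that mean. When $a$ rises again, a negative weight would be needed to undo the gain. Each cycle thus acts as a ratchet, and raises a mean of size $h^9$ to one of order $h^8$.

Diffusion does not blur this cycle if the plateaus have width at least of order $\sqrt{\log(1/h)/n}$. These widths form a geometric series. Hence all the cycles needed to go from $e^{-cn}$ to a constant fit in an interval of bounded length.

### 3.3. Cost of Computing the Selected Distribution

A *query* at $x$ returns the values and all derivatives of $f_0,\dots,f_K$ at $x$. An algorithm is *$\varepsilon$-accurate* if, on every instance with the given parameters, it outputs a distribution $\hat\rho$ with $\mathcal W_2(\hat\rho,\rho_\infty)\le\varepsilon$ with probability at least $2/3$. Let $Q(n)$ be the least worst-case number of queries made by such an algorithm.

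**Theorem 3.3** (Complexity). *Let $d,K\ge2$, $L>1$ and $0<\varepsilon\le\alpha/3$, with $\alpha$ as in Theorem 3.2. There are $c=c(L)>0$ and $C=C(d,L,\varepsilon)$ such that, for all large $n$,*

$$
e^{cn}\le Q(n)\le e^{Cn}.
$$

*The upper bound is attained by deterministic, nonadaptive gradient queries. Moreover, an $\varepsilon$-accurate algorithm that knows the targets exactly, but sees $\rho_0$ only through $m$ independent samples, needs $m\ge e^{cn}$.*

The proof is in Appendix D. In contrast, when $n\ge4dL/\varepsilon^2$, gradient descent on $f_1$ finds a point mass within $\varepsilon$ of the Pareto optimal distribution $\pi_1$, by (2). It uses $\mathcal O(L^2\log(L/\varepsilon))$ queries, independently of $n$. The lower bounds apply in particular to the particle implementations of MWGraD and A-MWGraD, viewed as approximations of the limit of (3).

## 4. Conclusions

We determined the worst-case sensitivity of the trade-off selected by the MWGraD flow. The flow is well posed and converges quickly, but reproducing its limit requires, and is guaranteed by, exponentially small errors in the data. An efficient method can reach the Pareto set, but it cannot in general reach the point that the flow selects.

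Some limitations remain: (i) the constants in the two exponents do not match, and we have not optimized the small separation $\alpha$; (ii) the hard targets depend on $n$, and their gradients nearly coincide around the initial distribution, so we make no claim about typical targets; and (iii) the upper bound counts queries rather than arithmetic operations.

## Appendix A. Detailed Proof of Lemma 2.2

**Existence.** The fields $\nabla f_{\mathbf w}$ form a compact convex set in a finite-dimensional space. The objective in (4) is jointly continuous in the field and in $\rho\in(\mathcal P_2,\mathcal W_2)$. It is strictly convex in the field when $\rho$ has full support. For such $\rho$, the minimizing field $\xi[\rho]$ is therefore unique and continuous in $\rho$.

For any measurable weights, the laws of the diffusion have full support and are $\mathcal W_2$-continuous in $t$. In particular, the drift of every solution is continuous in $t$.

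For $M\in\mathbb N$, define $X^M$, with laws $\rho^M_t$, by freezing the field at $\xi[\rho^M_{i/M}]$ on each interval $[i/M,(i+1)/M)$. Along a subsequence, the corresponding weights $\mathbf w^M$ converge weakly-$*$ to some $\mathbf w$. Let $X$ be the diffusion with weights $\mathbf w$, using the same noise and initial point. Then

$$
\int_0^t(\nabla f_{\mathbf w^M_s}-\nabla f_{\mathbf w_s})(X_s)\,ds\to0
$$

locally uniformly in $t$, almost surely and in $L^2$. Grönwall's inequality gives the same convergence for $X^M\to X$. By continuity of $\xi$, the frozen fields converge to $\xi[\rho_t]$ for every $t$. Hence $\nabla f_{\mathbf w_t}=\xi[\rho_t]$ for almost every $t$, and changing $\mathbf w$ on a null set gives a solution.

We next record pointwise bounds in the spirit of Sheu (1991), keeping track of $n$. They justify all differentiations under the integral sign and integrations by parts in this paper.

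**Lemma A.1.** *For every $T>0$ there are $C,c>0$, depending only on $d,L,T$, such that every solution satisfies, for $t\le T$,*

$$
e^{-Cn\langle x\rangle^2}\le\rho_t(x)\le e^{Cn-cn|x|^2},\qquad |\mathbf v_t(x)|\le C\langle x\rangle,\qquad |\dot\rho_t(x)|\le Cn\langle x\rangle^2\rho_t(x).
$$

*Proof.* Normalize $f_0(0)=0$. Then $Z_0=\int e^{-nf_0}$ satisfies $|\log Z_0|\le Cn$. The density solves

$$
\dot\rho=\tfrac1n\Delta\rho+\nabla f_{\mathbf w_t}\cdot\nabla\rho+(\Delta f_{\mathbf w_t})\rho .\tag{7}
$$

Fix $t$, and let $d\Xi_s=\nabla f_{\mathbf w_{t-s}}(\Xi_s)\,ds+\sqrt{2/n}\,dB_s$ with $\Xi_0=x$. The Feynman–Kac formula gives $\rho_t(x)=\mathbb Ee^{-\Psi}$, where

$$
\Psi=nf_0(\Xi_t)+\log Z_0-\int_0^t\Delta f_{\mathbf w_{t-s}}(\Xi_s)\,ds .
$$

Since the noise is additive, the first two $x$-derivatives of $\Xi_s$ are bounded by a deterministic $C$. With $V=\langle\Xi_t\rangle^2$, it follows that

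$$
cnV-Cn\le\Psi\le CnV,\qquad |\nabla_x\Psi|+|\nabla_x^2\Psi|\le Cn\sqrt V .\tag{8}
$$

Let $B^*=\sup_{s\le T}|B_s|$. Grönwall's inequality, applied forward and backward in time, gives

$$
V\le C\big(\langle x\rangle^2+(B^*)^2/n\big),\qquad |x|^2\le C\big(V+(B^*)^2/n\big).
$$

The first bound and Jensen's inequality yield $\rho_t(x)\ge e^{-\mathbb E\Psi}\ge e^{-Cn\langle x\rangle^2}$. The second bound yields the upper bound on $\rho_t$, after decreasing $c$ in (8) so that the resulting exponential moment of $(B^*)^2$ is finite.

Now let $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\;e^{-\Psi}]/\rho_t(x)$. By Jensen's inequality,

$$
\tilde{\mathbb E}\Psi\le\log\tilde{\mathbb E}e^{\Psi}=-\log\rho_t(x)\le Cn\langle x\rangle^2 .
$$

Thus $\tilde{\mathbb E}V\le C\langle x\rangle^2$ by (8). Differentiating under the expectation gives

$$
\frac{|\nabla\rho_t|}{\rho_t}\le\tilde{\mathbb E}|\nabla_x\Psi|\le Cn\langle x\rangle,\qquad
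\frac{|\nabla^2\rho_t|}{\rho_t}\le\tilde{\mathbb E}\big(|\nabla_x\Psi|^2+|\nabla^2_x\Psi|\big)\le Cn^2\langle x\rangle^2 .
$$

The remaining claims follow from (3) and (7). ∎

**Convergence.** Write $\|\mathbf v_t\|$ for the $L^2(\rho_t)$ norm. For every $\mathbf u\in\mathcal W$, inequality (5) gives

$$
\frac{d}{dt}\,\tfrac1n\mathrm{KL}(\rho_t\|\pi_{\mathbf u})=\int(\nabla f_{\mathbf u}-\nabla f_{\mathbf w_t}-\mathbf v_t)\cdot\mathbf v_t\,d\rho_t\le-\|\mathbf v_t\|^2 .
$$

Hence $\mathcal M(\rho_t)+\int_s^t\|\mathbf v_\tau\|^2d\tau\le\mathcal M(\rho_s)$ for $s\le t$.

The Bakry–Émery inequality states that

$$
\tfrac1n\mathrm{KL}(\rho\|\pi_{\mathbf u})\le\tfrac L2\int\big|\nabla f_{\mathbf u}+\tfrac1n\nabla\log\rho\big|^2d\rho .
$$

It gives $\mathcal M(\rho_t)\le\frac L2\|\mathbf v_t\|^2$ and, with (2), $\mathcal M(\rho_0)\le C(d,L)$. Since $t\mapsto\mathcal M(\rho_t)$ is locally Lipschitz, we obtain $\mathcal M(\rho_t)\le Ce^{-2t/L}$.

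For $0\le s\le1$, we then have

$$
\mathcal W_2(\rho_t,\rho_{t+s})\le\int_t^{t+1}\|\mathbf v_\tau\|\,d\tau\le\mathcal M(\rho_t)^{1/2}.
$$

Summing over unit intervals gives the limit and the rate. Finally, $\mathcal M(\rho_t)\to0$, Pinsker's inequality and compactness of $\mathcal W$ show that the limit is some $\pi_{\mathbf w}$. ∎

## Appendix B. Detailed Proof of Theorem 3.1

Constants in this section depend only on $d,L,T$, and $t\le T$. Primes refer to the second instance. Define

$$
\ell=\log(\rho/\rho'),\qquad \psi=(\rho-\rho')\ell\ge0,\qquad \mathcal J=\int\psi,\qquad E(x)=\max_{k\in[K]}|\nabla f_k-\nabla f'_k|(x).
$$

Let $\bar\rho=(\rho+\rho')/2$. The logarithmic mean is at most the arithmetic mean, so

$$
(\rho-\rho')^2/\bar\rho\le\psi.\tag{9}
$$

**Lemma B.1.** *We have*

$$
\dot{\mathcal J}\le Cn\int\langle x\rangle^2\psi+Cn\int E\,\langle x\rangle\,\bar\rho .
$$

*Proof.* The functions $\psi_1=\rho'-\rho+\rho\ell$ and $\psi_2=\rho-\rho'-\rho'\ell$ are nonnegative and sum to $\psi$. Direct differentiation gives

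$$
\partial_t\psi=2\ell(\dot\rho-\dot\rho')-\psi_1\frac{\dot\rho}{\rho}-\psi_2\frac{\dot\rho'}{\rho'} .
$$

By Lemma A.1, the last two terms contribute at most $Cn\int\langle x\rangle^2\psi$.

For the first term, put $\mathbf m=\rho\mathbf v-\rho'\mathbf v'$. By (3),

$$
\frac1n\int\ell(\dot\rho-\dot\rho')=\frac1n\int\nabla\ell\cdot\mathbf m=-\int(\mathbf v-\mathbf v')\cdot\mathbf m-\int(\nabla f_{\mathbf w}-\nabla f'_{\mathbf w'})\cdot\mathbf m .\tag{10}
$$

With $\bar{\mathbf v}=(\mathbf v+\mathbf v')/2$, we have $\mathbf m=\bar\rho(\mathbf v-\mathbf v')+(\rho-\rho')\bar{\mathbf v}$. Young's inequality, (9) and Lemma A.1 give

$$
-(\mathbf v-\mathbf v')\cdot\mathbf m\le\tfrac14|\bar{\mathbf v}|^2(\rho-\rho')^2/\bar\rho\le C\langle x\rangle^2\psi .
$$

Next, (5) for the first instance with $\mathbf u=\mathbf w'$ gives

$$
-\int(\nabla f_{\mathbf w}-\nabla f'_{\mathbf w'})\cdot\mathbf v\rho\le-\int(\nabla f_{\mathbf w'}-\nabla f'_{\mathbf w'})\cdot\mathbf v\rho\le\int E|\mathbf v|\rho .
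$$

Similarly, (5) for the second instance with $\mathbf u=\mathbf w$ gives

$$
\int(\nabla f_{\mathbf w}-\nabla f'_{\mathbf w'})\cdot\mathbf v'\rho'\le\int E|\mathbf v'|\rho'.
$$

Substituting these bounds into (10) and using $|\mathbf v|,|\mathbf v'|\le C\langle x\rangle$ proves the lemma. ∎

We can now prove Theorem 3.1.

*Proof.* Lemma A.1 gives $\psi\le Cn\langle x\rangle^2e^{Cn-cn|x|^2}$. By $r$-closeness, $E\le e^{-r^2n}$ on $\{|x|\le r\}$, and $E\le C\langle x\rangle$ everywhere.

Normalize $f_0(0)=f_0'(0)=0$. Then $\mathcal J(0)=n\int(\rho_0-\rho_0')(f_0'-f_0)$. Here $|f_0-f_0'|\le|x|e^{-r^2n}$ on the ball, and $|f_0-f'_0|\le C\langle x\rangle^2$ everywhere.

Splitting the integrals at $|x|=r$, we find $C_1,c_1>0$ such that, with $\sigma=e^{C_1n-c_1nr^2}$,

$$
\mathcal J(0)\le\sigma,\qquad \dot{\mathcal J}\le Cn\int\langle x\rangle^2\psi+\sigma,\qquad \int_{|x|>R}\langle x\rangle^2\psi\le e^{C_1n-c_1nR^2}\quad(R\ge0).\tag{11}
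$$

In particular, $\mathcal J\le e^{C_1n}$. Define

$$
\omega=\log\frac{2e^{(C_1+1)n}}{\mathcal J+\sigma}.
$$

Then $\omega\ge n$ at all times, and $\omega(0)\ge c_1nr^2$.

Choose $R^2=\omega/(c_1n)$. The tail in (11) is then at most $e^{C_1n-\omega}\le\mathcal J+\sigma$. Therefore

$$
\dot{\mathcal J}\le Cn(2+R^2)(\mathcal J+\sigma)+\sigma\le C\omega\,(\mathcal J+\sigma),
$$

that is, $\dot\omega\ge-C\omega$. Hence $\omega(t)\ge c_1e^{-CT}nr^2$, and so $\mathcal J(t)\le e^{(C-cr^2)n}$.

We use the inequality $\mathcal W_2^2(\rho,\rho')\le2\int|x|^2|\rho-\rho'|$ (Villani, 2009, Theorem 6.15). By Cauchy–Schwarz and (9), its right side is at most $2(\int|x|^4\bar\rho)^{1/2}\mathcal J^{1/2}$. With Lemma A.1, this proves (6).

An instance is $r$-close to itself for every $r$, so letting $r\to\infty$ proves uniqueness.

Finally, given $\varepsilon$, choose $T$ so that the bound of Lemma 2.2 at time $T$ is at most $\varepsilon/3$. Then choose $r$ so that (6) is at most $\varepsilon/3$ for all $n\ge1$. The triangle inequality concludes the proof. ∎

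## Appendix C. Detailed Proof of Theorem 3.2

We use a large parameter $S=S(L)$, and take $n$ large in terms of $S$. Until the last paragraph of Section C.4, the constants $C,c$ are absolute. In particular, they do not depend on $S$, $n$, or the stage $j$.

### C.1. Construction

Let $\zeta$ be the stationary Ornstein–Uhlenbeck process in $\mathbb R^2$, so that $d\zeta=-\zeta\,dt+\sqrt2\,dB$ and $\zeta_t\sim\mathcal N(0,I)$. There are absolute constants $C_0,c_0>0$ with

$$
\mathbb P\Big(\sup_{t\le1}|\zeta_t|>u\Big)\le C_0e^{-c_0u^2}.
$$

Fix $\Lambda$ with $c_0\Lambda^2\ge100$, and fix $\theta>0$ with $20\Lambda\sqrt\theta\le1/56$.

Let $N$ be the largest integer with $S(10/9)^N\le\theta n$. For $j=0,\dots,N$, define

$$
s_j=S(10/9)^{N-j},\qquad h_j=e^{-s_j},\qquad \lambda_j=\Lambda\sqrt{s_j/n}+1/s_j .
$$

Then $h_0\le e^{-0.9\theta n}$, $h_{j+1}^9=h_j^{8.1}$ and $h_N=e^{-S}$. For large $S$,

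$$
\sum_j\lambda_j\le20\Lambda\sqrt\theta+10/S\le1/28 .
$$

Set $y_0=1$, $y_{j+1}=y_j-6\lambda_j$ and $\alpha=h_N^9=e^{-9S}$. Define $a:\mathbb R\to(0,1)$ by

$$
a(y)=\begin{cases}
h_0,& y\ge y_0-\lambda_0,\\
h_j,& y_j-3\lambda_j\le y\le y_j-\lambda_j,\\
h_j^2,& y_{j+1}\le y\le y_j-4\lambda_j,\\
\alpha,& y\le y_{N+1}-\lambda_N.
\end{cases}
$$

On each remaining gap, interpolate monotonically by an affine copy of one fixed smooth step function. The gaps of stage $j$ have length $\lambda_j\ge1/s_j$, and $a\le h_j$ on them. Since $s^4e^{-s}$ decreases for $s\ge4$,

$$
\max_{0\le i\le4}|a^{(i)}|\le Cs_j^4h_j\quad\text{on }[y_{j+1},\infty).\tag{12}
$$

The bound with $j=N$ holds on all of $\mathbb R$.

Fix a smooth, odd, nondecreasing $\phi$ with $\phi(z)=z$ on $[-1,1]$ and $\phi$ constant on $[2,\infty)$. The function in the theorem is

$$
\bar g(y,z)=a(y)\phi(z).
$$

For part (c), fix a smooth $\chi:\mathbb R^2\to[0,1]$ that is supported in the unit ball and equals one on the ball of radius $1/2$. Put

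$$
b_p(x)=h_0^5\,\chi\big((x-p)/h_0\big),\qquad |p-(1,0)|\le n^{-1/2}.
$$

Then $\|b_p\|_{C^4}\le Ch_0$ and $|\nabla b_p|\le h_0/2$. For large $n$, the support of $b_p$ lies within distance $\lambda_0$ of $(1,0)$, where $a=h_0$. We can choose at least $c/(nh_0^2)\ge e^{\theta n}$ centers with disjoint supports.

We treat two cases together:

- **Shift:** $g=\bar g$ and $h_0^9\le\delta\le\alpha$.
- **Bump:** $g=\bar g+b_p$ and $\delta=0$.

For large $S$, (12) gives $\|g\|_{C^4}\le\min\{1/10,\,1-1/L\}$. Hence all potentials belong to $\mathcal F_L$. We also have

$$
|\nabla g|\le\lambda_j/4\ \text{ if }y\ge y_{j+1},\qquad \partial_zg\ge0\ \text{ everywhere},\tag{13}
$$

$$
\partial_zg\ge a(y)/2\quad\text{and}\quad|\nabla g|^2\le C\,\partial_zg\qquad\text{if }|z|\le1.\tag{14}
$$

The last bound uses $(a')^2\le2\|a''\|_\infty\,a$, which follows from Taylor's formula and $a\ge0$.

Finally, $g=\alpha z$ on $\{y\le3/4,\ |z|\le1\}$. Thus $f_2=f_1-g$ is minimized at $(0,\alpha)$.

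### C.2. The Ratchet Inequality

Let $w_t\in[0,1]$ be the weight of $f_2$, and write $X_t=(Y_t,Z_t)$. Define

$$
\mathcal A=\tfrac1n\Delta-x\cdot\nabla,\qquad G(t)=\mathbb Eg(X_t).
$$

By (4), $w_t$ is the projection onto $[0,1]$ of

$$
-\,\mathbb E\mathcal Ag(X_t)\,\big/\,\mathbb E|\nabla g(X_t)|^2 .\tag{15}
$$

Itô's formula gives $\dot G=\mathbb E\mathcal Ag+w_t\mathbb E|\nabla g|^2$. This is nonnegative if $w_t<1$, and at least $\mathbb E\mathcal Ag$ if $w_t=1$. Therefore

$$
\dot G(t)\ge-w_t\,|\mathbb E\mathcal Ag(X_t)|.\tag{16}
$$

Let $\bar X_t=(e^{-t},0)+\zeta_t/\sqrt n$. The function $\mathcal A\bar g$ is odd in $z$, so

$$
\mathbb E\mathcal A\bar g(\bar X_t)=0.\tag{17}
$$

If $g=\bar g$ and $\delta=0$, then (15) and (17) show that $w\equiv0$, $X=\bar X$ is a solution. It is the only one by Theorem 3.1, and it converges to $\pi_1$. This proves (a).

In the shift and bump cases, drive $X$ by the same Brownian motion as $\bar X$, with $X_0=\bar X_0+(0,\delta)$. Then $X_t=\bar X_t+U_t$, where

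$$
e^tU_t=(0,\delta)+\int_0^te^sw_s\nabla g(X_s)\,ds.\tag{18}
$$

In particular, $|U_t|\le1/10$. We track the quantity

$$
D(t)=e^t\,\mathbb EZ_t=\delta+\int_0^te^sw_s\,\mathbb E\partial_zg(X_s)\,ds,\tag{19}
$$

which is nondecreasing by (13).

Define $t_j<t_j'$ by $e^{-t_j}=y_j-2\lambda_j$ and $e^{-t'_j}=y_j-5\lambda_j$. These are the times at which the clock passes the centers of the two plateaus of stage $j$. All of them are less than $\log2$. Let

$$
\Omega_j=\Big\{\sup_{t\le1}|\zeta_t|\le\sqrt n\,\lambda_j/2\Big\}.
$$

By the choice of $\Lambda$, we have $\mathbb P(\Omega_j^c)\le C_0h_j^{25}\le h_j^{24}$.

**Lemma C.1.** *On $\Omega_j$, we have $|Y_t-e^{-t}|<\lambda_j$ and $|Z_t|\le1$ for all $t\le t'_j$. Moreover,*

$$
|G(t_j)-h_j\mathbb EZ_{t_j}|+|G(t'_j)-h_j^2\,\mathbb EZ_{t'_j}|\le Ch_j^{12},\tag{20}
$$

$$
|\mathbb E\mathcal Ag(X_t)|\le C\big(\sqrt{D(t)}+h_j^{12}\big)\qquad\text{for }t_j\le t\le t_j'.\tag{21}
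$$

*Proof.* Work on $\Omega_j$, with $t\le t_j'$. As long as $|Y_t-e^{-t}|\le\lambda_j$, we have $Y_t\ge y_{j+1}$. Then (13) and (18) bound the first coordinate of $U_t$ by $\lambda_j/4$, so $|Y_t-e^{-t}|\le3\lambda_j/4$. By continuity, the value $\lambda_j$ is never reached. Also, $|Z_t|\le\lambda_j/2+1/10\le1$.

It follows that $g(X_{t_j})=h_jZ_{t_j}$ and $g(X_{t'_j})=h_j^2Z_{t'_j}$ on $\Omega_j$. Since $g$ is bounded and $\mathbb EZ_t^2\le C$, the Cauchy–Schwarz inequality on $\Omega_j^c$ gives (20).

Now let $t_j\le t\le t'_j$. On $\Omega_j$, the point $\bar X_t$ lies outside the support of $b_p$. Hence (17) gives $|\mathbb E\mathcal Ag(\bar X_t)|\le Ch_j^{24}$. Since $|\nabla\mathcal Ag|\le C\langle x\rangle$ and $|U_t|\le1$,

$$
|\mathbb E\mathcal Ag(X_t)-\mathbb E\mathcal Ag(\bar X_t)|\le C(\mathbb E|U_t|^2)^{1/2}.
$$

Finally, (18), Cauchy–Schwarz, (14) and (19) give

$$
\mathbb E|U_t|^2\le2\delta^2+C\int_0^tw_s^2\,\mathbb E|\nabla g(X_s)|^2ds\le CD(t)+Ch_j^{24}.
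$$

Combining these bounds proves (21). ∎

### C.3. Amplification

**Lemma C.2.** *If $D(t_j)\ge h_j^9$, then $D(t'_j)\ge h_j^{8.1}$.*

*Proof.* Write $h=h_j$, $D'=D(t_j')$ and $W=\int_{t_j}^{t'_j}w_t\,dt$.

On $\Omega_j$, we have $a(Y_t)\ge h^2$ throughout $[t_j,t'_j]$. Since $\mathbb P(\Omega_j)\ge1/2$, (13) and (14) give $\mathbb E\partial_zg(X_t)\ge h^2/4$. Hence $W\le4h^{-2}D'$ by (19).

Since $D'\ge h^9$, the right side of (21) is at most $C\sqrt{D'}$. Integrating (16) and using (20), we obtain

$$
\tfrac12h^{10}-Ch^{12}\le G(t_j)\le G(t'_j)+CW\sqrt{D'}\le h^2D'+Ch^{12}+Ch^{-2}(D')^{3/2}.
$$

Put $D'=uh^8$ and divide by $h^{10}$. For large $S$, this gives $\frac14\le u+Cu^{3/2}$. Therefore $u\ge c$, and $c\ge e^{-S/10}\ge h^{0.1}$ for large $S$. ∎

**Lemma C.3.** *In both cases, $D(t_0)\ge h_0^9$.*

*Proof.* In the shift case, $D(t_0)\ge\delta\ge h_0^9$.

In the bump case, $\mathbb E\bar g(X_0)=0$ by symmetry. The density of $X_0$ is at least $cn$ on the support of $b_p$. Hence

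$$
G(0)=\mathbb Eb_p(X_0)\ge ch_0^7 .
$$

On $\Omega_0$, we have $a(Y_t)=h_0$ for $t\le t_0$. As above, this gives $\int_0^{t_0}w_t\,dt\le4D(t_0)/h_0$. Using (16), (20) and the crude bound $|\mathbb E\mathcal Ag(X_t)|\le C$, we get

$$
ch_0^7\le h_0D(t_0)+Ch_0^{12}+CD(t_0)/h_0 .
$$

Thus $D(t_0)\ge ch_0^8\ge h_0^9$ for large $n$. ∎

Recall that $D$ is nondecreasing and $h_j^{8.1}=h_{j+1}^9$. Lemmas C.2 and C.3 give, by induction, $D(t_N')\ge h_N^{8.1}\ge4\alpha$. At time $t_*=\log2$, we conclude that

$$
\mathbb EZ_{t_*}\ge2\alpha.\tag{22}
$$

### C.4. Convergence to the Second Target

Let $t\ge t_*$ and $\gamma=e^{-n/400}$. Since $e^{-t}\le1/2$ and $|U_t|\le1/10$, we have $g=\alpha z$ in a neighborhood of $X_t$ unless $|\zeta_t|\ge\sqrt n/10$. This exceptional event has probability $\gamma^2$. By Cauchy–Schwarz, uniformly in $t\ge t_*$,

$$
-\mathbb E\mathcal Ag=\alpha\,\mathbb EZ_t+\mathcal O(\gamma),\qquad \mathbb E|\nabla g|^2=\alpha^2+\mathcal O(\gamma),\qquad \mathbb E\partial_zg=\alpha+\mathcal O(\gamma).
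$$

Put $q(t)=\mathbb EZ_t-\alpha$. By (15), there is an absolute $C_2$ such that $q(t)\ge C_2\gamma/\alpha$ implies $w_t=1$. In that case,

$$
\dot q=-\mathbb EZ_t+\mathbb E\partial_zg\ge-q-C\gamma .
$$

By (22), $q(t_*)\ge\alpha$. Until $q$ first reaches $C_2\gamma/\alpha$, we therefore have

$$
q(t)\ge\alpha e^{-(t-t_*)}-C\gamma .
$$

For $t\le T:=t_*+n/800$, the right side is at least $\alpha\sqrt\gamma-C\gamma$. This exceeds $C_2\gamma/\alpha$ for large $n$. Hence $w_t=1$ throughout $[t_*,T]$.

On this interval, $X$ is the Langevin diffusion for $\pi_2$. Synchronous coupling gives

$$
\mathcal W_2(\rho_T,\pi_2)\le e^{-(T-t_*)/L}\,\mathcal W_2(\rho_{t_*},\pi_2).
$$

Together with Lemma 2.2, this yields $\mathcal W_2(\rho_\infty,\pi_2)\le C(L)\,e^{-n/(800L)}$. Since $h_0\le e^{-0.9\theta n}$, parts (b) and (c) follow for a sufficiently small $c=c(L)$. ∎

## Appendix D. Detailed Proof of Theorem 3.3

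**Upper bound.** Take $r=r(d,L,\varepsilon)$ from Theorem 3.1. Query the gradients on a net of $\{|x|\le r\}$ with covering radius $e^{-r^2n}/(2L)$. Such a net can be chosen with at most $e^{Cn}$ points.

All gradients are $L$-Lipschitz, so any instance consistent with the answers is $r$-close to the true one. Output the selected distribution of any such instance. By Theorem 3.1, the error is at most $\varepsilon$.

**Lower bounds.** It suffices to treat $d=K=2$. For larger $K$, repeat $f_2$. For larger $d$, add $\frac12|x'|^2$ in the extra coordinates $x'$ to every potential. The flow is then the product of the planar flow and a fixed Gaussian.

By (2), the limit in Theorem 3.2(a) is at distance at least $\alpha-o(1)>2\varepsilon$ from each limit in (b) and (c). No output can therefore be accurate for both.

For queries, we use the classical hidden-bump argument (Nemirovski & Yudin, 1983). Run an $\varepsilon$-accurate algorithm with at most $Q$ queries on the instance in (a). The supports in (c) are disjoint, so one of them is queried with probability at most $Qe^{-cn}$. Unless that support is queried, the algorithm produces the same output on the corresponding instance in (c). Adding the two success probabilities gives

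$$
\tfrac43\le1+Qe^{-cn},
$$

so $Q\ge e^{cn}/3$.

For samples, compare $\delta=0$ with $\delta=e^{-cn}$. The targets are identical, and the two laws of $m$ samples have KL divergence $mn\delta^2/2$. An $\varepsilon$-accurate algorithm distinguishes them with probability at least $2/3$, so their total variation distance is at least $1/3$. Pinsker's inequality then gives

$$
m\ge\frac{4e^{2cn}}{9n}.
$$

Decreasing $c$ gives both stated lower bounds. ∎
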